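# The Rank Revisited: Exact Stopping Thresholds and Laws of the Iterated Logarithm under Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaufmann and Koolen calibrate generalized likelihood ratio (GLR) stopping rules using the rank of an identification problem as an effective number of arms. We ask whether the rank is the right number. For Gaussian arms and any polyhedral problem, we show that it must be replaced by two numbers, both read off the normal cones of the alternatives. The *width* $\rho$ is the size of the largest support of a normal vector, and the *height* $\kappa$ is the length of the longest chain of supports. The threshold $\ln\frac1\delta+\alpha\ln\ln\frac e\delta+\beta\ln\ln(et)+C$ is $\delta$-correct under all sampling rules, for some $C$, if and only if $\alpha\ge\rho/2$ and $\beta>\kappa$. This follows from a two-sided integral test for the error probability. For any one-dimensional exponential family and any closed convex hypothesis, we then determine the worst-case constant in the law of the iterated logarithm for the GLR statistic. It is the growth exponent of the number of dyadic boxes that meet the polar set. It is not determined by the tangent cone, and with $K$ arms it takes every real value in $[1,K]$.

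## 1. Introduction

We study how much evidence a sequential test must collect when nothing is assumed about the way its samples are allocated.

Consider $K$ independent arms in a one-dimensional exponential family, with means $\mu=(\mu_1,\dots,\mu_K)$ and Kullback-Leibler divergence $d$. After $t$ rounds, arm $a$ has been pulled $N_a(t)$ times and has empirical mean $\hat\mu_a(t)$. The evidence against a hypothesis $H$ is the GLR statistic

$$\Lambda_t(H)=\inf_{\lambda\in H}\ \sum_{a=1}^K N_a(t)\,d(\hat\mu_a(t),\lambda_a).$$

When $\mu\in H$, the usual way to control it is to take $\lambda=\mu$. Kaufmann and Koolen (2021) bound the resulting self-normalised sum at the cost of one $\ln\ln t$ term per arm. They also observe that $R$ arms suffice if $H$ is a finite union of sets that each involve only $R$ arms, and call $R$ the *rank*.

We determine the true cost. For polyhedral problems with Gaussian arms, the smallest threshold that works for every sampling rule has the stylised form

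$$\ln\frac1\delta+\frac{\rho}{2}\ln\ln\frac1\delta+(\kappa+o(1))\ln\ln t,\qquad 1\le\kappa\le\rho\le R. \tag{1}$$

The width $\rho$ counts the arms that a sampling rule can bias together. The height $\kappa$ counts the separate time scales on which it can wait for a large fluctuation. Each of the ratios $R/\rho$ and $\rho/\kappa$ can be as large as $K$.

### 1.1 Novelty of our Results

For one stream of data, the boundaries crossed infinitely often are described by the Kolmogorov-Erdős test, which extends to several Brownian motions with a common clock (Itô and McKean, 1965). Finite-time bounds are given by Robbins (1970) and Howard et al. (2021). Ram and Ramdas (2026) prove a law of the iterated logarithm (LIL) for a nonparametric likelihood ratio of one stream. In multiparameter LILs, it is classical that the constant grows with the number of free indices (Wichura, 1973).

Under adaptive sampling, the inequalities of Abbasi-Yadkori et al. (2011), Magureanu et al. (2014), Kaufmann and Koolen (2021) and Whitehouse et al. (2023) control a whole vector of deviations, so they do not use the shape of $H$. The closest to ours is the Gaussian inequality of Kaufmann and Koolen. It gives the coefficients $R/2$ and $2R$ in (1), and their Appendix C allows $2R$ to be lowered to any number above $R$. Sharper results are known for restricted allocations, such as translation-invariant rules for two arms (Robbins and Siegmund, 1974) or convergent designs (Ramdas and Martinez-Taboada, 2026). We know of no earlier result that identifies the coefficients for general hypotheses and arbitrary sampling rules.

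We keep Kaufmann and Koolen's method of multiplying one mixture martingale per arm. The new step is to peel over the size of a *dual variable* instead of the sample counts. The counts are arbitrary, but the dual variable is constrained by $H$.

### 1.2 Applications to Sequential Identification

#### 1.2.1 Related Work on Stopping Rules

GLR stopping is a standard component of pure exploration algorithms (Garivier and Kaufmann, 2016). The thresholds of Kaufmann and Koolen are widely used because they hold for every sampling rule (see, e.g., Jourdan et al., 2023). Experiments often use the smaller heuristic $\ln((1+\ln t)/\delta)$. Wang and You (2026) do so, and describe exact calibration as generally open.

#### 1.2.2 Our Contributions

Section 3 gives an explicit deviation inequality for an arbitrary cone of dual variables. Section 4 gives matching upper and lower bounds on the error of GLR stopping, which imply (1). Section 5 gives the exact LIL for all closed convex hypotheses and all one-dimensional exponential families.

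#### 1.2.3 Illustration on a Simple Example

Suppose we must decide whether the average of the $m$ smallest means is positive. For $m=1$ this concerns the minimum, and for $m=K$ a linear function. The rank is $K$ for every $m$, so it cannot tell these problems apart. The normal vectors at the origin have as supports all sets of at least $m$ arms. Hence $\rho=K$, while the coefficient of $\ln\ln t$ is $\kappa=K-m+1$.

## 2. Likelihood Ratios, Normal Vectors and Dyadic Cells

In this section we express GLR statistics through dual variables and introduce the quantities that measure a set of dual variables.

### 2.1 Bandit Models

Each arm has an i.i.d. sequence of observations, revealed as it is pulled. Let $W_a(n)$ be the sum of the first $n$ observations of arm $a$, minus $n\mu_a$. Sampling rules may be randomised. They begin by pulling each arm once, and we only consider rounds $t\ge K$. Gaussian arms have variance 1. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on the hypothesis or problem at hand.

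For a vector $N$ of positive counts, write $\hat\mu_a=\mu_a+W_a(N_a)/N_a$ and

$$Q(H,N)=\inf_{\lambda\in H}\frac12\sum_aN_a(\hat\mu_a-\lambda_a)^2 .$$

For Gaussian arms, $\Lambda_t(H)=Q(H,N(t))$. For $v\in\mathbb R^K$, define the *dual sum*

$$D(v,N)=\sum_aD_a(v_a,N_a),\qquad D_a(v,n)=\frac{vW_a(n)-v^2/2}{n}.$$

Completing squares gives, for all $v$ and $\lambda$,

$$\frac12\sum_aN_a(\hat\mu_a-\lambda_a)^2\ \ge\ D(v,N)-v\cdot(\lambda-\mu). \tag{2}$$

### 2.2 A General Method for Bounding GLR Statistics

**Definition 1.** For a closed set $H$ and $\lambda\in H$, the *normal cone* $\mathcal N(H,\lambda)$ consists of the $v$ such that $v\cdot(\lambda'-\lambda)\le o(|\lambda'-\lambda|)$ as $\lambda'\to\lambda$ in $H$. We set $\mathcal N(H)=\bigcup_{\lambda\in H}\mathcal N(H,\lambda)$.

Suppose $H$ is a finite union of closed polyhedra. Then $\mathcal N(H,\lambda)$ is the intersection of the normal cones of the polyhedra containing $\lambda$. There are therefore finitely many normal cones, each convex and polyhedral. Moreover, $v\cdot(\lambda'-\lambda)\le0$ for all $v\in\mathcal N(H,\lambda)$ and all $\lambda'\in H$ in a fixed neighbourhood of $\lambda$.

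The next lemma needs no convexity. Its proof is a mean value argument of a kind familiar in nonsmooth analysis (Clarke, 1983).

**Lemma 2.** *Let $H$ be closed, $\mu\in H$ and $0<x<Q(H,N)$. There is $v\in\mathcal N(H)$ with $\sum_av_a^2/(2N_a)=x$ and $D(v,N)>x$.*

*Proof.* Use the norm $\|y\|^2=\sum_aN_ay_a^2$. Let $y_s=\mu+s(\hat\mu-\mu)$ and let $f(s)$ be the distance from $y_s$ to $H$. The function $f$ is Lipschitz, with $f(0)=0$ and $f(1)>\sqrt{2x}$. So $f'(s)>\sqrt{2x}$ for some $s\in(0,1)$. We have $f(s)>0$, since otherwise $s$ would minimise $f$.

Let $\lambda\in H$ be nearest to $y_s$, and put $u_a=N_a(y_{s,a}-\lambda_a)/f(s)$. Then $\sum_au_a^2/N_a=1$. Expanding $\|y_s-\lambda'\|^2\ge\|y_s-\lambda\|^2$ for $\lambda'\in H$ shows that $u\in\mathcal N(H,\lambda)$.

The function $r\mapsto\|y_r-\lambda\|$ lies above $f$ and touches it at $s$. Their derivatives therefore agree there, which gives $u\cdot(\hat\mu-\mu)=f'(s)>\sqrt{2x}$. Take $v=\sqrt{2x}\,u$. ∎

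### 2.3 Counting Cells

**Definition 3.** For a real number $v$, let $j(v)=\lceil\log_2\max(|v|,1)\rceil$. The *cell* of a vector is $j(v)=(j(v_a))_a$. For a set $P\subseteq\mathbb R^K$ containing $0$, let

$$\mathcal A_P(L)=\#\{j(v):v\in P,\ |v|_\infty\le2^L\},\qquad \operatorname{ldim}P=\limsup_{L\to\infty}\frac{\ln\mathcal A_P(L)}{\ln L}.$$

The *logarithmic dimension* $\operatorname{ldim}P\in[0,K]$ measures the image of $P$ under coordinatewise logarithms, truncated at zero. For algebraic sets, the logarithmic image is the amoeba of Gelfand et al. (1994).

**Definition 4.** The *width* $\rho(\mathcal V)$ of a convex cone $\mathcal V$ is the largest size of the support of a vector of $\mathcal V$. Its *height* $\kappa(\mathcal V)$ is the largest $k$ for which there are nonzero $u^1,\dots,u^k\in\mathcal V$ with $\operatorname{supp}u^1\subsetneq\dots\subsetneq\operatorname{supp}u^k$.

Such vectors are linearly independent, so $\kappa(\mathcal V)\le\dim\mathcal V\le\rho(\mathcal V)$.

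**Lemma 5.** *A polyhedral convex cone $\mathcal V$ of height $\kappa$ has $\mathcal A_{\mathcal V}(L)\asymp(1+L)^\kappa$.*

*Proof.* For the upper bound, intersect $\mathcal V$ with each orthant, which cannot increase the height. We may thus assume that it has nonnegative generators $g^1,\dots,g^m$. Write $v=\sum_is_ig^i$ and relabel so that $s_1\ge\dots\ge s_m\ge0$.

For each arm $a$ in the support of some generator, let $i(a)$ be the first index with $g^i_a>0$. Then $v_a\asymp s_{i(a)}$. The indices $i(a)$ are those at which the support of $g^1+\dots+g^i$ grows, so there are at most $\kappa$ of them. Up to boundedly many choices, $j(v)$ is therefore determined by at most $\kappa$ integers $j(s_i)\le L+O(1)$.

For the lower bound, take a longest chain $u^1,\dots,u^\kappa$, and choose an arm $a_i$ in the support of $u^i$ and of no earlier vector. Fix a large constant $r$ and consider $v=\sum_i2^{r\ell_i}u^i$, for integers $L/(2r)\ge\ell_1>\dots>\ell_\kappa\ge1$. For large $L$ we have $|v|_\infty\le 2^L$. Each $v_{a_i}$ is within a factor 2 of $2^{r\ell_i}u^i_{a_i}$, so distinct choices of $(\ell_i)$ give distinct cells. ∎

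## 3. A New Deviation Inequality

### 3.1 Main Result

**Theorem 6.** *Suppose the arms are 1-sub-Gaussian. Let $\mathcal V$ be a cone, not necessarily convex, whose vectors vanish outside a set $\mathcal S$ of $s\ge1$ arms. For every sampling rule, $n\ge K$ and $x>0$,*

$$\mathbb P_\mu\Big(\exists t\le n:\ \sup_{v\in\mathcal V}D(v,N(t))>x\Big)\le\mathcal A_{\mathcal V}(\lceil\log_2n\rceil)\,(5e)^s\Big(1+\frac{2x}{s}\Big)^{s/2}e^{-x}.$$

The number of arms governs the power of $x$, while the horizon enters only through the number of cells. For $\mathcal V=\mathbb R^{\mathcal S}$, the supremum is the Gaussian self-normalised sum, and there are about $(\log_2n)^s$ cells. For a line there are at most $1+s\lceil\log_2n\rceil$. This removes the factor $K$ in front of $\ln\ln t$ from the projected "Ellipse" interval of Kaufmann and Koolen (2021, Section 6.1).

### 3.2 Building the Martingale

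In the terminology of Kaufmann and Koolen, the next lemma says that the dual terms of one cell are $g$-VCC with $g(\gamma)=\ln(5\sqrt e)-\frac12\ln(1-\gamma)$. No $\ln\ln$ correction is needed.

**Lemma 7.** *Fix $b>1$ and an integer $j\ge0$, and let $\gamma=1-b^{-2}$. There is a prior $\pi$ such that, for all $n\ge1$ and all real $v$ with $j(v/b)=j$,*

$$M_a(n):=\int e^{\eta W_a(n)-n\eta^2/2}\,d\pi(\eta)\ \ge\ \frac{e^{\gamma D_a(v,n)}}{5\sqrt e\,b}.$$

*Proof.* Let $B=2^jb$, so that $|v|\le B$. We use the grid $\eta_k=k|k|/B$ with weights $\pi(\eta_k)=e^{-r|\eta_k|}/Z$.

- If $j\ge1$, let $k$ range over $\mathbb Z$ and take $r=(1-\gamma)B/4$. Then $Z=\sum_ke^{-k^2/(4b^2)}\le1+\int_{\mathbb R}e^{-u^2/(4b^2)}du\le5b$.
- If $j=0$, let $|k|\le\lceil b\rceil$ and take $r=0$. Then $Z\le2b+3\le5b$.

In both cases $2r\le(1-\gamma)|v|$. By symmetry assume $v\ge0$. The point $\bar\eta=\gamma v/n$ lies between two consecutive atoms $p<q$, with $p\geq 0$. Let $\eta$ be the random variable on $\{p,q\}$ with mean $\bar\eta$. Its variance is

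$$(\bar\eta-p)(q-\bar\eta)=\bar\eta(\sqrt q-\sqrt p)^2-(\bar\eta-\sqrt{pq})^2\le\frac{\bar\eta}{B}\le\frac1n .$$

Bounding the mixture below by each of these two terms and averaging the logarithms gives

$$\ln M_a(n)\ge\frac{\gamma vW_a(n)}n-\frac{\gamma^2v^2+2r\gamma v}{2n}-\frac12-\ln Z\ge\gamma D_a(v,n)-\frac12-\ln(5b).\qquad∎$$

**Proof of Theorem 6.** Take $b^2=1+2x/s$. Suppose $D(v,N(t))>x$, and let $q=\sum_av_a^2/(2N_a(t))$. If $q>x$, replace $v$ by $v\sqrt{x/q}$. Its dual sum exceeds $\sqrt{x/q}\,(x+q)-x\ge x$, so we may assume $q\le x$.

Then $|v_a|/b\le\sqrt{2nx}/b\le\sqrt{ns}\le n$. Since $v/b\in\mathcal V$, its cell takes at most $\mathcal A_{\mathcal V}(\lceil\log_2n\rceil)$ values.

For each cell, form $\prod_{a\in\mathcal S}M_a(N_a(t))$ with the priors of Lemma 7. Only one factor changes per round, so this is a nonnegative supermartingale starting at 1. For the cell of $v/b$, it exceeds $e^{\gamma x}(5\sqrt e\,b)^{-s}$. By Ville's inequality, a given product ever does so with probability at most $(5\sqrt e\,b)^se^{-\gamma x}$. We conclude using $(1-\gamma)x\le s/2$. ∎

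## 4. Exact Thresholds for Sequential Tests

In this section the arms are Gaussian. A *polyhedral identification problem* consists of $M\ge2$ disjoint nonempty sets $\mathcal O_1,\dots,\mathcal O_M$ with dense union in $\mathbb R^K$, each a finite union of open polyhedra. Let $H_i$ be the closure of $\bigcup_{k\ne i}\mathcal O_k$.

The GLR rule with thresholds $(c_t)$ stops at

$$\tau=\inf\{t\ge K:\ \max_i\Lambda_t(H_i)>c_t\}$$

and outputs the unique $\hat\imath$ with $\Lambda_\tau(H_{\hat\imath})>0$. Let $\operatorname{Err}(c)$ be the supremum of $\mathbb P_\mu(\tau<\infty,\ \mu\notin\mathcal O_{\hat\imath})$ over all $\mu\in\bigcup_i\mathcal O_i$ and all sampling rules.

Let $\mathfrak N$ be the finite collection of nonzero normal cones of $H_1,\dots,H_M$. The width and height *of the problem* are

$$\rho=\max_{\mathcal V\in\mathfrak N}\rho(\mathcal V),\qquad\kappa=\max_{\mathcal V\in\mathfrak N}\kappa(\mathcal V).$$

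If the rank is $R$, each point of $H_i$ lies in a subset of $H_i$ that constrains only $R$ coordinates. Normal vectors at that point vanish on the other coordinates. Hence $\kappa\le\rho\le R$.

### 4.1 An Integral Test for the Error Probability

**Theorem 8.** *For each polyhedral problem there are constants $C,t_0,\varepsilon>0$ such that every nondecreasing sequence $c_t\ge1$ satisfies*

$$\frac1C\min\Big\{1,\sum_{t\ge t_0:\ c_t\le t^\varepsilon}\varphi_t\Big\}\ \le\ \operatorname{Err}(c)\ \le\ C\sum_{t\ge K}\varphi_t,$$

*where*

$$\varphi_t=\frac{e^{-c_t}}t\sum_{\mathcal V\in\mathfrak N}c_t^{\rho(\mathcal V)/2}\,(\ln et)^{\kappa(\mathcal V)-1}.$$

For one arm, this is the Kolmogorov-Erdős series. We prove the upper bound here and the lower bound in Appendix A.

*Proof of the upper bound.* An error requires $\Lambda_t(H_i)>c_t$ for some $t$ and some $H_i$ containing $\mu$. By Lemma 2, $\sup_{v\in\mathcal V}D(v,N(t))>c_t$ for some $\mathcal V\in\mathfrak N$.

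Let $n_0=K$, $n_{k+1}=4n_k^2$ and $x_k=c_{n_k}$. By Theorem 6 and Lemma 5, this happens for a given $\mathcal V$ and some $t\in[n_k,n_{k+1}]$ with probability

$$\lesssim x_k^{\rho(\mathcal V)/2}(\ln en_k)^{\kappa(\mathcal V)}e^{-x_k}.$$

For $k=0$ this is $\lesssim\varphi_K$. For $k\ge1$ it is $\lesssim\sum_{n_{k-1}<t\le n_k}\varphi_t$, because $x^{\rho(\mathcal V)/2}e^{-x}$ is decreasing on $[1,\infty)$ up to a constant factor. Sum over $k$ and $\mathcal V$. ∎

**Corollary 9.** *For $\alpha,\beta\ge0$, let*

$$c_t(\delta)=\ln\frac1\delta+\alpha\ln\ln\frac e\delta+\beta\ln\ln(et)+C_0 .$$

*There is $C_0\ge1$ such that $\operatorname{Err}(c(\delta))\le\delta$ for all $\delta\in(0,1)$ if and only if $\alpha\ge\rho/2$ and $\beta>\kappa$.*

*Proof.* Write $u=\ln(e/\delta)$. If both conditions hold, then $c_t(\delta)\lesssim C_0u(1+\ln\ln et)$ gives $\sum_t\varphi_t\lesssim\delta\,C_0^{\rho/2}e^{-C_0}$. So a large $C_0$ suffices.

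If $\beta\le\kappa$, the series in the lower bound diverges, and $\operatorname{Err}(c(\delta))\ge1/C$ for every $\delta$.

If $\alpha<\rho/2$, consider the rounds $t\in[u^{2/\varepsilon},2u^{2/\varepsilon}]$. For small $\delta$ they all appear in the lower bound. They contribute $\gtrsim\delta\,u^{\rho/2-\alpha}(\ln u)^{-\beta}$, which is not $O(\delta)$. ∎

**Remark 10 (an explicit threshold).** Let $k\ge1$ be the least integer with $t\le2^{2^k}$, and let $h(u)=u-\ln u$ on $[1,\infty)$. The threshold

$$c_t(\delta)=\frac\rho2\,h^{-1}\left(7+\frac2\rho\ln\frac{k(k+1)\sum_{\mathcal V\in\mathfrak N}\mathcal A_{\mathcal V}(2^k)}{\delta}\right)$$

is $\delta$-correct, even for 1-sub-Gaussian arms. Indeed $1+2\ln(5e)\le7$, so Lemma 2 and Theorem 6 with $s=\rho$ bound the error in block $k$ by $\delta/(k(k+1))$.

### 4.2 Examples

| Problem | Rank $R$ | Width $\rho$ | Height $\kappa$ |
|---|---|---|---|
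| Best arm, top-$m$ arms | 2 | 2 | 1 |
| Largest profit (best difference within a pair) | 4 | 4 | 1 |
| Depth-two game tree, $\ell$ replies per move | $\ell+1$ | $\ell+1$ | $\ell$ |
| Sign of the average of the $m$ smallest means | $K$ | $K$ | $K-m+1$ |
| Sign of $\prod_a\mu_a$ | $K$ | 1 | 1 |

**Convex answers.** If every $\mathcal O_i$ is convex, each $H_i$ is a union of half-spaces. The cones of $\mathfrak N$ are then the rays normal to the facets of the $\mathcal O_i$. This gives the first two rows.

**Game trees.** Let $\lambda_{ip}$ be the value of reply $p$ to move $i$. Then $H_i$ is the union, over $k\ne i$ and $p$, of the sets $\{\lambda:\lambda_{ip}\le\lambda_{kq}\text{ for all }q\}$. The normal vectors of such a set lie in the cone generated by the $\ell$ vectors $e_{ip}-e_{kq}$, which has width $\ell+1$ and height $\ell$. The whole cone occurs when these $\ell+1$ values are zero, the other replies to $i$ are positive, and all remaining values are negative.

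**The $m$ smallest means.** One alternative is a union of half-spaces. The other is $\{\lambda:\sum_{a\in S}\lambda_a\ge0\text{ for all }|S|=m\}$. Its largest normal cone, at the origin, is generated by the vectors $-\mathbf 1_S$.

**The product.** At a point with two zero coordinates, both alternatives contain all the coordinate lines through that point, so the normal cone is zero. At a point with exactly one zero coordinate, it is a coordinate ray.

## 5. The Law of the Iterated Logarithm for Convex Hypotheses

We now allow any one-dimensional exponential family with an open interval of means $\mathcal I$. The infimum defining $\Lambda_t(H)$ is over $H\cap\mathcal I^K$. As usual, $d(\cdot,\lambda)$ is extended outside $\mathcal I$ as the Cramér transform, which is almost surely finite at empirical means.

For $\mu\in H\cap\mathcal I^K$, let $\operatorname{LIL}(H,\mu)$ be the least $\ell$ such that, under every sampling rule,

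$$\limsup_{t\to\infty}\frac{\Lambda_t(H)}{\ln\ln t}\le\ell\qquad\mathbb P_\mu\text{-almost surely}.$$

Under round-robin sampling the limsup is at most 1, by the classical multivariate LIL.

### 5.1 Main Result

**Theorem 11.** *(a) Let $H\subseteq\mathbb R^K$ be closed and convex, let $\mu\in H\cap\mathcal I^K$, and let*

$$P=\{v:\ v\cdot(\lambda-\mu)\le1\text{ for all }\lambda\in H\}$$

*be the polar set at $\mu$. Then $\operatorname{LIL}(H,\mu)=\operatorname{ldim}P$, and some sampling rule attains this value almost surely.*

*(b) If $H$ is a finite union of closed polyhedra that meets $\mathcal I^K$, then*

$$\max_{\mu\in H\cap\mathcal I^K}\operatorname{LIL}(H,\mu)=\max_{\mu\in H\cap\mathcal I^K}\kappa(\mathcal N(H,\mu)).$$

The proof is in Appendix B. Part (b) shows that the role of the height is not specific to Gaussian arms.

### 5.2 Discussion

With fixed sampling proportions, the limit law of the GLR statistic depends on $H$ only through its tangent cone (Chernoff, 1954). The constant of Theorem 11 sees more.

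**The ball.** Let $H$ be the Euclidean unit ball and $|\mu|=1$. The tangent cone is a half-space, and

$$P=\{s\mu+u:\ u\perp\mu,\ |u|^2\le1+2s\}.$$

For large $s$, the coordinates with $\mu_a\ne0$ satisfy $|v_a|\asymp s$. The others range freely up to order $\sqrt s$. Therefore

$$\operatorname{LIL}(H,\mu)=1+\#\{a:\mu_a=0\}.$$

The constant is 1 at a typical point of the sphere and $K$ at its poles.

**Non-integer constants.** For $p\in[0,1]$, the function $F(s)=\exp((\ln(e+s))^p)$ is concave on $[0,\infty)$. Hence

$$P=\{v:\ v_1\ge0,\ |v_a|\le F(v_1)\text{ for }a\ge2\}$$

is closed, convex and contains $0$. By the bipolar theorem it is the polar set at $\mu$ of a closed convex hypothesis. We have

$$\mathcal A_P(L)\asymp\sum_{j\le L}(1+j)^{p(K-1)}\asymp L^{1+p(K-1)}.$$

So every real number in $[1,K]$ is the LIL constant of some convex hypothesis.

## 6. Conclusion

The rank bounds two different costs of adaptive sampling. The width determines the cost of high confidence, and the height determines the cost of a long horizon. For general convex hypotheses, the height is replaced by the logarithmic dimension of the polar set.

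We have not optimised the additive constants, which matter at practical values of $\delta$ and $t$. Our lower bounds concern thresholds that must work for all sampling rules, and a particular algorithm may need less. We leave open the finite-sample analogue of Theorem 8 for general exponential families.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NIPS*, 2011.
- H. Chernoff. On the distribution of the likelihood ratio. *Ann. Math. Statist.*, 1954.
- F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.
- W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.
- A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.
- I. Gelfand, M. Kapranov and A. Zelevinsky. *Discriminants, Resultants, and Multidimensional Determinants*. Birkhäuser, 1994.
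- S. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.*, 2021.
- K. Itô and H. McKean. *Diffusion Processes and their Sample Paths*. Springer, 1965.
- M. Jourdan, R. Degenne and E. Kaufmann. An ε-best-arm identification algorithm for fixed-confidence and beyond. arXiv:2305.16041, 2023.
- E. Kaufmann and W. M. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. *JMLR*, 22, 2021.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- S. Magureanu, R. Combes and A. Proutière. Lipschitz bandits: regret lower bounds and optimal algorithms. *COLT*, 2014.
- A. Ram and A. Ramdas. An asymptotic law of the iterated logarithm for $\mathrm{KL}_{\inf}$. arXiv:2602.05259, 2026.
- A. Ramdas and D. Martinez-Taboada. Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058, 2026.
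- H. Robbins. Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.*, 1970.
- H. Robbins and D. Siegmund. Sequential tests involving two populations. *JASA*, 1974.
- V. Strassen. An invariance principle for the law of the iterated logarithm. *Z. Wahrsch. Verw. Gebiete*, 1964.
- Q. Wang and W. You. Ranking-and-selection with multiple correct answers and non-answerable estimates. arXiv:2606.21889, 2026.
- J. Whitehouse, Z. S. Wu and A. Ramdas. Time-uniform self-normalized concentration for vector-valued processes. arXiv:2310.09100, 2023.
- M. Wichura. Some Strassen-type laws of the iterated logarithm for multiparameter stochastic processes with independent increments. *Ann. Probab.*, 1973.

## Appendix A. Proof of the Lower Bound in Theorem 8

Stopping each arm selectively is a known way to bias a sum of empirical means (Lattimore and Szepesvári, 2020, Chapter 20). We stop arm $a$ when $W_a$ reaches $v_a$. For Brownian motion, $2D_a$ is then exactly $\chi^2_1$ distributed. We scan over the scale of $v$, separately for each step of a chain of supports.

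We twice use the second moment inequality

$$\mathbb P\Big(\bigcup_kE_k\Big)\ge\frac{\big(\sum_k\mathbb P(E_k)\big)^2}{\sum_{k,l}\mathbb P(E_k\cap E_l)}. \tag{3}$$

### A.1 Scanning over Levels

**Lemma 12.** *Take $s$ independent standard Brownian motions and nonzero numbers $u_1,\dots,u_s$. Let $T_a(\sigma)$ be the first time the $a$-th motion hits $\sigma u_a$, and put $z_a(\sigma)=\sigma|u_a|/\sqrt{2T_a(\sigma)}$. For $y\ge1$ and $\sigma_0>0$, let $\sigma_k=\sigma_0e^{k/y}$ and*

$$E_k=\Big\{y\le|z(\sigma_k)|^2\le y+1,\ \ \min_az_a(\sigma_k)^2\ge\tfrac1{2s}\Big\}.$$

*Then $\mathbb P(E_1\cup\dots\cup E_J)\gtrsim\min\{1,Jy^{s/2-1}e^{-y}\}$, with a constant depending only on $s$.*

*Proof.* By the reflection principle, the $\sqrt2\,z_a(\sigma)$ are independent absolute values of standard Gaussians. So $|z(\sigma)|^2$ is Gamma distributed with shape $s/2$, independently of the direction of $z(\sigma)$. Hence $p:=\mathbb P(E_k)\asymp y^{s/2-1}e^{-y}$.

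Fix $l=k+h$ with $h\ge1$, and let $q=e^{-h/y}$. By the strong Markov property,

$$z_a(\sigma_l)^{-2}=q\Big(\frac{z_a(\sigma_k)}{\sqrt q}\Big)^{-2}+(1-q)\Big(\frac{z'_a}{\sqrt{1-q}}\Big)^{-2},$$

where $z'$ is an independent copy of $z(\sigma_k)$. Convexity of $z\mapsto z^{-2}$ gives $z_a(\sigma_l)\le\sqrt q\,z_a(\sigma_k)+\sqrt{1-q}\,z'_a$. On $E_k\cap E_l$ we therefore have

$$|z'|\ge\frac{\sqrt y-\sqrt{q(y+1)}}{\sqrt{1-q}}.$$

If $h\ge2y\ln(y+1)$, this forces $|z'|^2\ge y-2$, which has probability $\lesssim p$.

For any $h\ge2$, the numerator is at least $\sqrt y(1-q^{1/4})\ge\sqrt y(1-q)/4$. This forces $|z'|^2\ge y(1-q)/16\ge\min(h,y)/32$, which has probability $\lesssim e^{-\min(h,y)/64}$. The sum of these bounds over $h<2y\ln(y+1)$ is bounded uniformly in $y$.

Thus $\sum_{k<l\le J}\mathbb P(E_l\mid E_k)\lesssim1+Jp$, and (3) concludes. ∎

### A.2 One Stage

A randomised rule can join successive values of $W_a$ by independent Brownian bridges. Under $\mathbb P_\mu$ we may thus regard the $W_a$ as independent Brownian motions, with $W_a$ known to the rule on $[0,N_a(t)]$.

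**Lemma 13.** *Let $H$ be a finite union of closed polyhedra. Suppose $\mathcal V=\mathcal N(H,\mu)$ is nonzero, with width $\rho$ and height $\kappa$, and let $A=6K+3$. For every large enough integer $m$ and every $x\in[1,m]$, there are a sampling stage that takes all counts from $m$ to $m^A$, and an event $G$ determined by the increments of the $W_a$ on $[m,m^A]$, such that:*

1. *$\mathbb P_\mu(G)\gtrsim\min\{1,\ x^{\rho/2}(\ln m)^\kappa e^{-x}\}$;*
2. *on $G\cap\{\max_a|W_a(m)|\le m\}$, we have $\Lambda_t(H)>x$ at some round of the stage.*

*Proof.* Take a longest chain $u^1,\dots,u^\kappa$, with supports $S_1\subsetneq\dots\subsetneq S_\kappa$. Supports in a convex cone are closed under union, so $|S_\kappa|=\rho$. Let $B_i=S_i\setminus S_{i-1}$, with $S_0=\emptyset$, and set

$$y_i=\frac x\kappa+\frac12\Big(|B_i|-\frac\rho\kappa\Big)\ln x+C_1 .$$

Choose the constant $C_1\ge1$ so that $y_i\ge1+x/(2\kappa)$ for all $x\ge1$. Then

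$$y_i\asymp x,\qquad\sum_iy_i\ge x+1,\qquad y_i^{|B_i|/2}e^{-y_i}\asymp\big(x^{\rho/2}e^{-x}\big)^{1/\kappa}. \tag{4}$$

**The stage.** For each $i$, consider Lemma 12 for the motions $W_a(m+\cdot)-W_a(m)$ and the numbers $u^i_a$, $a\in B_i$, with

$$y=y_i,\qquad\sigma_0=m^{3(\kappa-i+1)},\qquad J=\lfloor y_i\ln m\rfloor .$$

For $k=1,\dots,J$, pull each arm of $B_i$ until its count is $m+\lceil T_a(\sigma_k)\rceil$. Stop at the first $k$ for which $E_k$ holds, and call this level $\sigma^{(i)}$. Abandon the scan if a count would exceed $m^A$.

Next pull each arm outside $S_\kappa$ another $m^5$ times, and let $N$ be the counts at this moment. Finally bring all counts to $m^A$.

**The event.** On $E_k$ we have $T_a(\sigma_k)\le K(\sigma_ku^i_a)^2\lesssim m^{6\kappa+2}$. So for large $m$, a scan that would succeed is never abandoned. Let $G$ be the event that:

- all scans succeed, with final hitting times $T_a$;
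- $|W_a(N_a)-W_a(m+T_a)|\le m$ for $a\in S_\kappa$;
- $|W_a(N_a)-W_a(m)|\le m^3$ for $a\notin S_\kappa$.

The scans use disjoint sets of arms, so they are independent. Given their outcomes, the two kinds of increments above are centred Gaussians with variances at most $1$ and $m^5$. The last two conditions thus hold with conditional probability at least $1/2$. Lemma 12 and (4) now give claim 1.

**The statistic.** Work on the event of claim 2. Let $v=\sum_i\sigma^{(i)}u^i\in\mathcal V$. For $a\in B_i$, let $w_a=\sigma^{(i)}u^i_a$ and $z_a^2=w_a^2/(2T_a)$. We have $|w_a|\gtrsim m^3$ and $z_a^2\lesssim m$, so $T_a\gtrsim m^5$.

For $i'<i$ we have $u^{i'}_a=0$, and for $i'>i$ we have $\sigma^{(i')}\le m^{-2}\sigma^{(i)}$. Consequently the three ratios $v_a/w_a$, $W_a(N_a)/w_a$ and $N_a/T_a$ are all $1+O(m^{-2})$. Since $v$ vanishes outside $S_\kappa$,

$$D(v,N)=\sum_{a\in S_\kappa}z_a^2\big(1+O(m^{-2})\big)\ge x+1-O(1/m)>x .$$

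For $\lambda\in H$ in a fixed neighbourhood of $\mu$, we have $v\cdot(\lambda-\mu)\le0$, so the left side of (2) is at least $D(v,N)$. For $\lambda$ outside this neighbourhood it is $\gtrsim m^5$, because every $N_a\gtrsim m^5$ and $|\hat\mu-\mu|\lesssim m^{-2}$. Hence $Q(H,N)>x$. ∎

### A.3 From Stages to Errors

Choose the cone $\mathcal V=\mathcal N(H_i,\mu)\in\mathfrak N$ that contributes most to the sum in the lower bound, and let $\Sigma$ be its contribution. It suffices to show that $\operatorname{Err}(c)\gtrsim\min(1,\Sigma)$.

Fix a large integer $m_0\ge K$, and set

$$m_{k+1}=m_k^A,\qquad x_k=c_{m_{k+2}},\qquad t_0=m_2,\qquad\varepsilon=A^{-3}.$$

Pull each arm $m_0$ times. Call stage $k$ *active* if $x_k\le m_k$. In an active stage, apply Lemma 13 with $m=m_k$ and $x=x_k$, obtaining an event $G_k$. In any other stage, simply bring all counts to $m_{k+1}$.

If some $t\in[m_{k+2},m_{k+3})$ has $c_t\le t^\varepsilon$, then $x_k\le c_t\le m_k$ and stage $k$ is active. This range of $t$ contributes $\lesssim x_k^{\rho(\mathcal V)/2}(\ln m_k)^{\kappa(\mathcal V)}e^{-x_k}$ to $\Sigma$. Hence

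$$\sum_{k\text{ active}}\mathbb P_\mu(G_k)\gtrsim\min(1,\Sigma).$$

Let $F_k=G_k\cap\{\max_a|W_a(m_k)|\le m_k\}$. Independence of increments gives $\mathbb P_\mu(F_k)\ge\mathbb P_\mu(G_k)/2$, and $\mathbb P_\mu(F_k\cap F_l)\le\mathbb P_\mu(G_k)\mathbb P_\mu(G_l)$ for $k\ne l$. Stage $k$ ends by round $Km_{k+1}\le m_{k+2}$, so $F_k$ implies $\tau<\infty$. By (3), there are a finite $n$ and an answer $r$ with

$$\mathbb P_\mu(\tau\le n,\ \hat\imath=r)\gtrsim\min(1,\Sigma).$$

Since $\mathcal V\ne\{0\}$, the point $\mu$ is not interior to $H_i$. It therefore lies in the closure of $\mathcal O_i$ as well as in $H_i$, and so in $H_r$ whatever $r$ is. Thus $\mu$ is a limit of instances $\mu'$ for which $r$ is wrong.

Keep the sampling rule fixed. The divergence between the laws of the first $n$ rounds under $\mu'$ and $\mu$ is at most $n|\mu'-\mu|^2/2$. Letting $\mu'\to\mu$ completes the proof. ∎

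## Appendix B. Proof of Theorem 11

Measure each arm in units of its standard deviation under $\mu$. This multiplies dual vectors by a fixed diagonal matrix, which moves cells by a bounded amount and preserves logarithmic dimensions. For arm $a$, we then have $d(x,y)=(1+o(1))(x-y)^2/2$ as $x,y\to\mu_a$.

Besides the ordinary LIL, we use two classical facts about a random walk $W$ whose steps are centred, have variance 1, and have a moment generating function finite near 0.

- **(F1)** It can be coupled with a standard Gaussian walk $W'$ so that $W(n)-W'(n)=o(\sqrt{n\ln\ln n})$ almost surely (Strassen, 1964).
- **(F2)** $\mathbb P(\pm W(n)\ge\sqrt{2ny})=e^{-(1+o(1))y}$ when $y\to\infty$ and $y/n\to0$ (Cramér; see Feller, 1971, Section XVI.7).

### B.1 Upper Bounds

In case (a), let $T=H$ and let $P$ be the polar set.

In case (b), fix $\mu$, let $T$ be the cone with apex $\mu$ that agrees with $H$ near $\mu$, and let $P=\mathcal N(T)$. Every normal cone of $T$ is a normal cone of $H$ at points arbitrarily close to $\mu$. By Lemma 5, $\operatorname{ldim}P$ is at most the right side of (b).

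In both cases $P$ is star-shaped about 0. With $\kappa=\operatorname{ldim}P$, we show that $\operatorname{LIL}(H,\mu)\le\kappa$.

**Step 1: locating the dual vector.** Let $U=\sum_aW_a(N_a)^2/(2N_a)$, so that $Q(T,N)\le U$. If $0<x<Q(T,N)$, there is $v$ with

$$v\in UP,\qquad\sum_a\frac{v_a^2}{2N_a}\le U,\qquad D(v,N)>x. \tag{5}$$

In case (b) this is Lemma 2. In case (a), let $\lambda^*$ attain $Q(T,N)$ and put $v_a=N_a(\hat\mu_a-\lambda_a^*)$. Then $\sum_av_a^2/(2N_a)=Q(T,N)$. By convexity, $h:=\sup_{\lambda\in H}v\cdot(\lambda-\mu)$ equals $v\cdot(\lambda^*-\mu)$ and is nonnegative. Hence $D(v,N)=Q(T,N)+h$. Taking $\lambda=\mu$ in (2) gives $h\le U$, which proves (5).

**Step 2: the quadratic statistic.** We show that almost surely

$$\max_{N\in\{1,\dots,t\}^K}Q(T,N)\le(\kappa+o(1))\ln\ln t. \tag{6}$$

The quantity $\sqrt{2Q(T,N)}$ is 1-Lipschitz in $(W_a(N_a)/\sqrt{N_a})_a$. By (F1), we may assume the walks are Gaussian.

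Fix $\epsilon>0$, and take $b$ in Lemma 7 so large that $\gamma^2(\kappa+\epsilon)>\kappa$. Let $X_{a,j}$ be the supremum of $D_a(v,n)$ over $n\ge1$ and $j(v/b)=j$. Lemma 7 and Ville's inequality give $\mathbb P(X_{a,j}>x)\le5\sqrt e\,b\,e^{-\gamma x}$. So $\mathbb E\,e^{\gamma^2X_{a,j}}\le C_b$ uniformly in $j$. By independence across arms, every cell $(j_a)_a$ satisfies

$$\mathbb P\Big(\sum_aX_{a,j_a}>(\kappa+\epsilon)\ln L\Big)\le C_b^KL^{-\gamma^2(\kappa+\epsilon)}.$$

Let $L=2^k$. Since $j(Lv)-j(v)\in\{0,\dots,k\}^K$, we have $\mathcal A_{LP}(L)\le(k+1)^K\mathcal A_P(L)\le L^{\kappa+o(1)}$. By Borel-Cantelli, for all large $k$ the displayed event fails for every cell counted by $\mathcal A_{LP}(L)$.

By the ordinary LIL, for large $k$ we also have $U\le L$ whenever $|N|_\infty\le2^L$. The vector in (5) then satisfies $v/b\in LP$ and $|v|_\infty\le2^L$. Therefore $Q(T,N)\le(\kappa+\epsilon)\ln L$. Since $\ln\ln t=\ln L+O(1)$ for $2^{L/2}<t\le2^L$, this proves (6).

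**Step 3: returning to the divergence $d$.** Arms with few pulls need care. Let $N=N(t)$, $m=\lceil\ln t\rceil$ and $N'_a=\max(N_a,m)$. Let $\hat\mu'$ be the empirical means at $N'$, and let $\lambda\in T$ attain $Q(T,N')$. By (6) and the ordinary LIL,

$$|\lambda-\mu|+|\hat\mu'-\mu|=O\big(\sqrt{\ln\ln t/m}\big).$$

So $\lambda\in H\cap\mathcal I^K$ for large $t$. It now suffices to show, for each arm, that

$$N_ad(\hat\mu_a,\lambda_a)\le\tfrac12N'_a(\hat\mu'_a-\lambda_a)^2+o(\ln\ln t).$$

If $N_a\ge m$, this follows from the quadratic approximation of $d$. If $N_a<m$, write $\theta(\cdot)$ for the natural parameter and use the identity

$$N_ad(\hat\mu_a,\lambda_a)=N_ad(\hat\mu_a,\mu_a)+W_a(N_a)\big(\theta(\mu_a)-\theta(\lambda_a)\big)+N_ad(\mu_a,\lambda_a).$$

The first term is $O(\ln\ln m)$ and the second is $O(\sqrt{\ln\ln m\cdot\ln\ln t})$. Both are $o(\ln\ln t)$. The third is at most $(1+o(1))m(\mu_a-\lambda_a)^2/2$. Since $\sqrt m\,|\hat\mu'_a-\mu_a|=O(\sqrt{\ln\ln m})$, this bound equals $m(\hat\mu'_a-\lambda_a)^2/2+o(\ln\ln t)$. ∎

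### B.2 Lower Bounds

Let $P$ be the polar set in case (a), and $P=\mathcal N(H,\mu)$ in case (b). In both cases,

$$v\cdot(\lambda-\mu)\le1\quad\text{for all }v\in P\text{ and all }\lambda\in H\text{ in a fixed neighbourhood of }\mu. \tag{7}$$

We construct a rule whose limsup is almost surely at least $\kappa=\operatorname{ldim}P$. Together with Lemma 5, this finishes the proof.

Assume $\kappa>0$ and fix $\epsilon\in(0,1)$. Let $L\to\infty$ along a sequence with $\mathcal A_P(L)=L^{\kappa+o(1)}$.

**Step 1: a regular tree of targets.** Let $\vartheta=1+1/\ln L$. Round each $v\in P$ with $|v|_\infty\le2^L$ to a vector $w$ as follows. Set $w_a=0$ if $|v_a|<L^2$. Otherwise round $v_a$ towards zero to a number $\pm L^2\vartheta^k$ with integer $k\ge0$. Each $w$ arises from $O((\ln L)^K)$ cells.

Group the vectors $w$ by their sign pattern in $\{-,0,+\}^K$ and by the residues of their exponents modulo $\lceil2\ln L/\ln\vartheta\rceil$. The largest group has $L^{\kappa-o(1)}$ elements. Within it, distinct values of a coordinate differ by a factor of at least $L^2$, so each coordinate takes at most $L$ values.

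View this group as a tree whose nodes are the prefixes $(w_1,\dots,w_a)$. We make it regular by the standard dyadic pigeonholing. For $a=K,\dots,1$, classify the nodes of depth $a-1$ by the dyadic range $[B_a,2B_a)$ containing their number of children, and keep the class with the most leaves. Each step loses a factor $O(\ln L)$. It removes whole subtrees, so deeper levels stay regular. In the end,

$$\sum_a\ln B_a\ge(\kappa-o(1))\ln L .$$

**Step 2: descending the tree.** Suppose at most $L$ rounds have been played. Treat the arms $a=1,\dots,K$ in order, starting at the root.

- If $B_a<L^\epsilon$, move to any child and pull arm $a$ until $N_a=8^L$.
- Otherwise, let $y_a=(1-\epsilon)\ln B_a$. Go through the children $w$ in increasing order of $|w|$, pulling arm $a$ until $N_a=n(w):=\lceil w^2/(2y_a)\rceil$. Move to the first child for which $W_a(n(w))/w\ge1$. If there is none, abandon the descent.

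By the ordinary LIL, with probability tending to 1,

$$|W_a(n)|\le2\sqrt{n\ln L}\quad\text{for all }a\text{ and all }n\le8^L. \tag{8}$$

Fix a node of the second kind. Let $w'$ be the child preceding $w$, with $n(w')=0$ if $w$ is first. Then $n(w')\le w^2/L^4=o(n(w))$, and (8) gives $|W_a(n(w'))|\le|w|/L$. So under (8), the child $w$ passes its test whenever

$$\frac{W_a(n(w))-W_a(n(w'))}{w}\ge1+\frac1L .$$

These events are independent across the children of the node. By (F2), each has probability $e^{-(1+o(1))y_a}\ge B_a^{-1+\epsilon/2}$. They all fail with probability at most $\exp(-L^{\epsilon^2/2})$. There are at most $KL^K$ nodes, so with probability tending to 1, (8) holds and the descent reaches a leaf.

**Step 3: the statistic at the leaf.** Let $v\in P$ round to the leaf $w$. For an arm of the first kind, $|v_a|\le2^L$ and (8) give $D_a(v_a,N_a)=o(1)$. For an arm of the second kind, $1\le v_a/w_a\le\vartheta$ gives

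$$D_a(v_a,N_a)\ge\frac{w_a^2(1-\vartheta^2/2)}{n(w_a)}=(1-o(1))y_a .$$

Hence $D(v,N)\ge(1-\epsilon)(\kappa-K\epsilon-o(1))\ln L$, at a round $t\le K8^L$.

All counts are at least $L^3$, so $\hat\mu=\mu+o(1)$ by (8). Any $\lambda\in H\cap\mathcal I^K$ with $\sum_aN_ad(\hat\mu_a,\lambda_a)\le K\ln L$ therefore satisfies $\lambda=\mu+o(1)$. For such $\lambda$, the quadratic approximation, (2) and (7) bound this sum below by $(1-o(1))(D(v,N)-1)$. Since $\kappa\le K$ and $\ln\ln t\le\ln L+O(1)$,

$$\frac{\Lambda_t(H)}{\ln\ln t}\ge\kappa-2K\epsilon-o(1).$$

Finally, run successive descents with $\epsilon_r=1/(r+1)$ for $r=1,2,\dots$. Choose $L_r\ge K8^{L_{r-1}}$ so large that the $o(1)$ above is at most $\epsilon_r$ and the failure probability is at most $2^{-r}$. By Borel-Cantelli, all but finitely many descents succeed. The limsup is thus at least $\kappa$ almost surely. ∎
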